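\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Eall}{\mathcal{E}_{\mathrm{all}}}
\newcommand{\muI}{\mu_{\mathrm{I}}}
\newcommand{\muII}{\mu_{\mathrm{II}}}
\newcommand{\mufix}{\mu_{\mathrm{fix}}}
\newcommand{\mugr}{\mu_{\mathrm{gr}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[RDR with refreshed probabilities]{Randomized Douglas--Rachford method with refreshed probabilities: The greedy rate from a cube-root number of residual evaluations}
\author{Claude}
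\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Douglas--Rachford (RDR) method solves a consistent system of $m$ linear equations by reflecting in two sampled hyperplanes and averaging. Guo, Xiang, Han, and Xie proved linear rates for it under sampling without replacement and under volume sampling. We keep their iteration and correct the probabilities from time to time by a multiplicative rule. Down to any prescribed tolerance, the mean-square error then decays with $1-\delta$ times the rate constant of the greedy choice of the best pair, where $\delta>0$ is arbitrary. The greedy constant is at least that of every fixed distribution, and it can exceed the best of them by an unbounded factor. Whereas greedy selection inspects the whole residual at every step, $k$ steps of our method inspect it $O(k^{1/3}\ln^2m)$ times, and no spectral information is used. The result also covers the Kaczmarz method, and the exponent $1/3$ is optimal in a pair-query model. For RDR with adaptive momentum, we attain $1-\delta$ times the constant of the best fixed distribution with a number of inspections that is logarithmic in $k$.
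\end{abstract}

\maketitle

\section{Introduction}

Large linear systems $Ax=b$ arise throughout scientific computing and data analysis, and they are often solved by methods that use only one or two of the $m$ equations per step. Such steps are cheap. The number of steps needed depends strongly on how the equations are chosen.

The basic example is the randomized Kaczmarz (RK) method, for which Strohmer and Vershynin \cite{SV} proved a linear rate under sampling by squared row norms. The fixed distribution with the best one-step guarantee solves a semidefinite program \cite{DSP,GR}. Better guarantees hold for rules that look at the current residual \cite{Nutini,BW,Stein}. Gower, Molitor, Moorman, and Needell \cite{GMMN} compared fixed, proportional, capped, and greedy rules, and found the strongest guarantee for the greedy (max-distance) rule. That rule needs the whole residual at every step. The residual can be maintained cheaply for suitably sparse matrices \cite{Nutini}, and in $O(m)$ operations per step if $AA^\top$ is stored \cite{GMMN}. In general, however, a greedy step costs much more than a random one.

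The randomized Douglas--Rachford (RDR) method of Han, Su, and Xie \cite{HSX} replaces the projection by two reflections and an average. Guo, Xiang, Han, and Xie \cite{GXHX} proposed to draw the two hyperplanes without replacement (Strategy I) or by volume sampling (Strategy II). Their main theorem \cite[Theorem 3.2]{GXHX} bounds the relative mean-square error by $(1-4\alpha(1-\alpha)\mu)^k$, where $\alpha$ is the relaxation parameter and $\mu$ is an explicit constant, $\muI$ or $\muII$. The same constants appear in their result for adaptive momentum \cite[Theorem 4.5]{GXHX}.

Both strategies fix the probabilities before the iteration starts, and their constants can be far below what the same iteration achieves with a greedy choice of the pair. A natural compromise is to inspect the residual only occasionally. For coordinate descent, this has been proposed as a heuristic \cite{CQR} and analyzed under the assumption that outdated information remains accurate up to a constant factor \cite{STC}. It is not clear from these works how many inspections are needed in the absence of such an assumption.

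In this paper we show that about $k^{1/3}$ inspections in $k$ steps suffice for every consistent system. With a new sampling strategy, the bound of \cite[Theorem 3.2]{GXHX} holds, down to any prescribed tolerance, with $\muI$ and $\muII$ replaced by $(1-\delta)\mugr$ (Theorem \ref{thm:main}). Here $\mugr$ is the constant of the greedy rule. If $\mufix$ denotes the constant of the best fixed distribution, then
\[
\max\{\muI,\muII\}\le\mufix\le\mugr,
\]
and both gaps can be arbitrarily large. For the Kaczmarz method, the theorem yields $1-\delta$ times the max-distance constant of \cite{Nutini,GMMN} with $O(k^{1/3}\ln^2m)$ evaluations of the residual in place of $k$. We also raise the constant for adaptive momentum to $(1-\delta)\mufix$ (Theorem \ref{thm:momentum}), and we prove a lower bound with the same exponent $1/3$ (Theorem \ref{thm:lower}).

Several of our tools come from other areas. The update of the probabilities is the Soft-Bayes rule of Orseau, Lattimore, and Legg \cite{OLL}. Treating large residuals separately and averaging the others is the idea behind the width reduction of Christiano et al.\ \cite{CKMST} and the reweighted least squares method of Ene and Vladu \cite{EV}. Those methods solve a weighted linear system after each update, while we only take reflection steps. The estimate that makes this possible is Lemma \ref{lem:move}, which shows that the iterates cannot travel far without reducing the error. The cube root also occurs in the work of Carmon, Jambulapati, Jin, and Sidford \cite{CJJS} on minimizing a maximum of convex functions, and our lower bound adapts their hidden chain. Applied to a linear system with max-distance constant $\mu$, their algorithm halves the error with $\widetilde O(m\mu^{-1/3}+\sqrt{m/\mu})$ row evaluations, using two nested accelerated schemes. We do not improve that bound, nor do we claim to dominate accelerated Kaczmarz methods such as \cite{LW}. Our results concern what the choice of probabilities achieves for the RDR and Kaczmarz steps themselves.

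Section \ref{sec:pre} fixes the notation and recalls the known rates. Section \ref{sec:main} contains the new strategy and the main theorem, and Section \ref{sec:mom} treats adaptive momentum. Section \ref{sec:cost} discusses the cost and the lower bound, and Section \ref{sec:end} lists some open questions. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean and the spectral norm, $\mathbf e_i$ for the coordinate vectors, and $\preceq$ for the positive semidefinite order. Throughout, the system $Ax=b$ is consistent, and $A\in\R^{m\times n}$ has nonzero rows $a_1^\top,\dots,a_m^\top$ and rank at least $2$. We put $V=\operatorname{Range}(A^\top)$. For an initial point $x^0$, the nearest solution is $x_*^0=A^\dagger b+(I-A^\dagger A)x^0$, and $e^k=x^k-x_*^0$ denotes the error. In Sections \ref{sec:pre}--\ref{sec:mom} all steps lie in $V$, and hence $e^k\in V$.

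For $i,j\in[m]$, let $\cH_i=\{x:\langle a_i,x\rangle=b_i\}$, let $\cR_i$ be the reflection in $\cH_i$, and set
\[
\Pi_i=\frac{a_ia_i^\top}{\|a_i\|^2},\quad T_i=I-2\Pi_i,\quad r_i(x)=\frac{\langle a_i,x\rangle-b_i}{\|a_i\|},\quad c_{ij}=\frac{\langle a_i,a_j\rangle}{\|a_i\|\|a_j\|}.
\]
To include the Kaczmarz method we add an index $0$, with $\cH_0=\R^n$, $\Pi_0=0$, $\cR_0=T_0=I$, $r_0=0$, and $c_{0i}=c_{i0}=0$.

\subsection{The randomized Douglas--Rachford method}
Fix $\alpha\in(0,1)$ and put $\omega=4\alpha(1-\alpha)$. A step with the ordered pair $(i,j)$ is
\begin{equation}\label{eq:step}
z^k=\cR_j\cR_i(x^k),\qquad x^{k+1}=(1-\alpha)x^k+\alpha z^k .
\end{equation}
For $t=\{i,j\}$ with $i<j$, let $D_t=\Pi_i-\Pi_j$, so that $\|D_t\|\le1$. We call
\[
g_t(x)=\|D_t(x-x_*^0)\|^2=r_i(x)^2+r_j(x)^2-2c_{ij}r_i(x)r_j(x)
\]
the \emph{gain} of $t$ at $x$. It can be computed without knowing the solution.

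\begin{lemma}\label{lem:step}
Let $t=\{i,j\}$. Then $I-\frac12(T_iT_j+T_jT_i)=2D_t^2$. For either order of the pair, the step \eqref{eq:step} satisfies
\[
\|e^{k+1}-e^k\|^2=4\alpha^2g_t(x^k),\qquad \|e^{k+1}\|^2=\|e^k\|^2-\omega g_t(x^k).
\]
\end{lemma}

For a distribution $p$ on pairs, let $B(p)=\sum_tp_tD_t^2$, regarded as an operator on $V$. If all pairs are drawn independently from $p$, then Lemma \ref{lem:step} gives
\begin{equation}\label{eq:fixed}
\E\|e^k\|^2\le\bigl(1-\omega\lambda_{\min}(B(p))\bigr)^k\|e^0\|^2 .
\end{equation}
Strategy I of \cite{GXHX} draws two distinct rows in succession with probabilities proportional to their squared norms. Strategy II takes $p_{\{i,j\}}$ proportional to $\|a_i\|^2\|a_j\|^2-\langle a_i,a_j\rangle^2$. The symmetric part of $\E[T_jT_i]$ is $I-2B(p)$. By the formulas for this expectation in the appendix of \cite{GXHX}, the two values of $\lambda_{\min}(B(p))$ are therefore
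\[
\muI=\frac{\sigma_{\min}^2(S_M^{1/2}A)}{\|A\|_F^2},\qquad
\muII=\frac{2\sigma_{\min}^2(N^{1/2}A)}{\|A\|_F^4-\|AA^\top\|_F^2},
\]
where $S_M$ and $N$ are the matrices defined there and $\sigma_{\min}$ is the least nonzero singular value. Thus \cite[Theorem 3.2]{GXHX} is \eqref{eq:fixed} for these two distributions. We will not need the entries of $S_M$ and $N$.

\subsection{Greedy selection}
Let $\cE$ be a nonempty family of two-element subsets of $\{0,\dots,m\}$. Note that $|\cE|\le m^2$. Three families are of interest:
\[
\Eall=\tbinom{[m]}{2},\qquad \cE_1=\{\{1,i\}:2\le i\le m\},\qquad \cE_0=\{\{0,i\}:i\in[m]\}.
\]
The first is the family used in \cite{GXHX}, and the second is a cheaper substitute for it. With the third and $\alpha=\frac12$, the step \eqref{eq:step} is the Kaczmarz projection onto $\cH_i$. Define
\[
\mufix(\cE)=\max_p\lambda_{\min}(B(p)),\qquad
\mugr(\cE)=\min_{v\in V,\ \|v\|=1}\ \max_{t\in\cE}\|D_tv\|^2,
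\]
where $p$ ranges over the distributions on $\cE$. We omit the argument when $\cE=\Eall$.

A \emph{scan} at $x$ is the evaluation of $g_t(x)$ for all $t\in\cE$. A \emph{greedy step} scans at $x^k$ and uses a pair of largest gain. By Lemma \ref{lem:step}, it satisfies
\begin{equation}\label{eq:greedy}
\|e^{k+1}\|^2\le(1-\omega\mugr(\cE))\|e^k\|^2 .
\end{equation}
For $\cE_0$ and $\alpha=\frac12$, this is the max-distance bound of \cite{Nutini,GMMN}.

\section{RDR with refreshed probabilities}\label{sec:main}

We divide the iteration into \emph{epochs}. An epoch consists of $J$ \emph{blocks} of $\tau$ steps each. During block $\ell$ the pairs are drawn from a distribution $p^\ell$ on $\cE$, and one iterate $y^\ell$ of the block is scanned. The distribution for the next block is given by
\[
\boxed{\ \text{\bf Strategy III:}\quad
p_t^{\ell+1}=p_t^\ell\,\frac{1+\eta\chi_{t,\ell}}{1+\eta},\quad
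\chi_{t,\ell}=\frac{g_t(y^\ell)}{\bar g_\ell},\quad
\bar g_\ell=\sum_{t\in\cE}p_t^\ell g_t(y^\ell).\ }
\]
If $\bar g_\ell=0$, we set $\chi_{t,\ell}=1$. In both cases $p^{\ell+1}$ is a distribution. The rule moves probability toward the pairs whose gain is above average. Since $\mugr(\cE)$ is unknown, Algorithm \ref{alg} lets the epochs grow in \emph{stages}.

\begin{algorithm}[htbp]
\caption{RDR with refreshed probabilities}\label{alg}
\begin{flushleft}
\textbf{Input:} $A$, $b$, $x^0$, $\alpha$, $\cE$, and positive integers $q$, $L$, $J_0$, and $J_s,\tau_s$ for $s\ge1$.

\textbf{Stage $0$.} Take $K=LJ_0$ greedy steps.

\textbf{Stage $s=1,2,\dots$.} Put $J=J_s$, $\tau=\tau_s$, and $\eta=q/(2J)$. Run $L$ epochs. In each epoch, let $p^1$ be uniform on $\cE$ and do the following for $\ell=1,\dots,J$.
\end{flushleft}
\begin{enumerate}
\item[1:] Mark one of the next $\tau$ steps, uniformly at random and independently of the past.
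\item[2:] Take $\tau$ steps \eqref{eq:step}. For each step, draw a fresh pair from $p^\ell$ and order it by a fair coin.
\item[3:] Scan at the starting point $y^\ell$ of the marked step, and compute $p^{\ell+1}$ by Strategy III.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}
We first order the rate constants. The results of this section are proved in Appendix \ref{app:main}.

\begin{prop}\label{prop:order}
Every family satisfies $\mufix(\cE)\le\mugr(\cE)\le1$. Moreover,
\[
\max\{\muI,\muII\}\le\mufix,\qquad \mugr(\cE_1)\ge\tfrac14\mugr>0,\qquad \mugr(\cE_0)>0 .
\]
\end{prop}

Given $\delta\in(0,1)$ and a tolerance $\varepsilon\in(0,\frac13]$, put
\begin{equation}\label{eq:common}
\nu=\lceil24/\delta\rceil,\qquad \theta=1/\nu,\qquad q=4\nu\lceil\ln m\rceil,\qquad w=\nu q,
\end{equation}
and
\begin{equation}\label{eq:par}
\kappa=\frac1{576\,\nu w},\qquad L=\Bigl\lceil\frac{16\ln(1/\varepsilon)}{\omega\kappa}\Bigr\rceil,\qquad J_s=\nu^2w^2\,2^s,\qquad \tau_s=4^s\qquad(s\ge0).
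\end{equation}
These parameters depend on the system only through $m$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $Ax=b$ be consistent with $\operatorname{rank}(A)\ge2$, let $\alpha\in(0,1)$ and $x^0\in\R^n$, and let $\cE$ be a family with $\mugr(\cE)>0$. With the parameters \eqref{eq:common} and \eqref{eq:par}, the iterates of Algorithm \ref{alg} satisfy, for every $k\ge0$,
\[
\E\|x^k-x_*^0\|^2\le\max\Bigl\{\varepsilon,\ \bigl(1-4\alpha(1-\alpha)(1-\delta)\mugr(\cE)\bigr)^k\Bigr\}\,\|x^0-x_*^0\|^2 .
\]
The number of scans in the first $k$ steps is at most
\[
4K^{2/3}k^{1/3}\le C\delta^{-6}\Bigl(\frac{\ln(1/\varepsilon)}{\alpha(1-\alpha)}\Bigr)^{2/3}k^{1/3}\ln^2m,
\]
where $C$ is an absolute constant.
\end{theorem}

Let us compare this with \cite[Theorem 3.2]{GXHX}, taking $\cE=\Eall$. By Proposition \ref{prop:order}, the constant $(1-\delta)\mugr$ is at least $1-\delta$ times the constant in \eqref{eq:fixed}, for every matrix and every fixed distribution. For orthonormal rows, $\muI=\muII=\mugr=2/m$, and nothing is gained. In general the gain is unbounded.

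\begin{prop}\label{prop:gap}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] There is a nonsingular $n\times n$ matrix with unit rows and $n+2$ nonzero entries such that $\max\{\muI,\muII\}\le16n^{-3}$ and $\mugr\ge\mufix\ge n^{-2}$. For each of Strategies I and II, some $e^0\neq0$ gives $\E\|e^k\|^2\ge(1-32n^{-3})^{2k}\|e^0\|^2$ for all $k$ and $\alpha$.
\item[(b)] There is a matrix of rank $n$ with $n+2^n$ rows such that $\mufix\le2/n$ and $\mugr\ge3/(4\sqrt n)$.
\end{enumerate}
\end{prop}

Part (a) shows that the improvement concerns the actual errors as well as the bounds. Part (b) shows that no choice of $p$ in \eqref{eq:fixed}, including the semidefinite optimum, gives the rate of Theorem \ref{thm:main}.

\begin{remark}
The tolerance $\varepsilon$ only serves to decide when to pass to the next stage. Suppose that a bound $\bar\mu\ge\mugr(\cE)$ is known. Then one can stay forever in the last stage $s$ with $\bar\mu J_s\tau_s\le\kappa$, or in stage $0$ if there is none. The proof of Lemma \ref{lem:stages} then gives the linear rate for all $k$ without the term $\varepsilon$, and the final stage makes one scan every $4^s$ steps.
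\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only that the $\Pi_i$ are orthogonal projections with ranges in $V$. The theorem therefore holds when $\cH_1,\dots,\cH_m$ are the solution sets of arbitrary subsystems, with $\Pi_i$ the projection onto the normal space of $\cH_i$ and $g_t(x)=\|D_t(x-x_*^0)\|^2$. With $\cE_0$, it gives $1-\delta$ times the max-distance constant of the block Kaczmarz method \cite{GMMN}. That constant is at least the constant of every fixed distribution on the same subsystems, including the volume sampling of \cite{XXZ}.
\end{remark}

\section{Refreshed probabilities with adaptive heavy-ball momentum}\label{sec:mom}

The AmRDR method of \cite{GXHX}, which builds on \cite{ZHSX}, chooses the relaxation and momentum parameters so as to minimize the error. Let $d^k$ be the last nonzero displacement before step $k$, or $0$ if there is none. Then $x^{k+1}$ is the point of $x^k+\operatorname{Span}\{z^k-x^k,d^k\}$ nearest to $x_*^0$.

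By construction $\langle e^k,d^k\rangle=0$, and $\|z^k-x_*^0\|=\|e^k\|$ gives $\langle e^k,z^k-x^k\rangle=-\frac12\|z^k-x^k\|^2$. Let $\tilde d^k$ be the component of $z^k-x^k$ orthogonal to $d^k$. If $z^k\ne x^k$, these two identities show that $\tilde d^k\ne0$ and
\begin{equation}\label{eq:am}
x^{k+1}=x^k+\frac{\|z^k-x^k\|^2}{2\|\tilde d^k\|^2}\,\tilde d^k .
\end{equation}
If $z^k=x^k$, then $x^{k+1}=x^k$. Such a draw is discarded in \cite{GXHX}, but we count it as a step. The search space contains $\frac12(x^k+z^k)$, so by Lemma \ref{lem:step} a step with the pair $t$ satisfies
\begin{equation}\label{eq:amgain}
\|e^{k+1}\|^2\le\|e^k\|^2-g_t(x^k).
\end{equation}

\subsection{Convergence analysis}
The step \eqref{eq:am} is nonlinear in the error, so the proof of Theorem \ref{thm:main} does not apply. A different argument, given in Appendix \ref{app:mom}, reaches the constant of the best fixed distribution. Let $r\ge\operatorname{rank}(A)$ be an integer, for instance $r=\min\{m,n\}$. Keep \eqref{eq:common} and replace \eqref{eq:par} by
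\begin{equation}\label{eq:par2}
L=\lceil16\nu\ln(1/\varepsilon)\rceil,\qquad J_s=\nu^3qr,\qquad \tau_s=8^s\qquad(s\ge0).
\end{equation}

\begin{theorem}\label{thm:momentum}
Let $A$, $b$, $x^0$, and $\cE$ be as in Theorem \ref{thm:main}. Run Algorithm \ref{alg} with the parameters \eqref{eq:common} and \eqref{eq:par2}, and with the AmRDR step in place of \eqref{eq:step}. Then, for every $k\ge1$,
\[
\E\|x^k-x_*^0\|^2\le\max\Bigl\{\varepsilon,\ \bigl(1-(1-\delta)\mufix(\cE)\bigr)^k\Bigr\}\,\|x^0-x_*^0\|^2 .
\]
The first $k$ steps use at most $K(2+\log_8k)$ scans, where $K=O(\delta^{-5}r\ln m\,\ln(1/\varepsilon))$. The same conclusions hold for the step \eqref{eq:step} with $\alpha=\frac12$.
\end{theorem}

The one-step factors in \cite[Theorem 4.5]{GXHX} are $(1-\gamma_k)(1-\muI)$ and $(1-\gamma_k)(1-\muII)$. The number $\gamma_k\ge0$ depends on the trajectory, and no uniform positive lower bound for it is given. The constants guaranteed in advance are thus $\muI$ and $\muII$. Theorem \ref{thm:momentum} replaces them by $(1-\delta)\mufix$ without solving a semidefinite program. For the matrix in Proposition \ref{prop:gap}(a), this is a gain of order $n$.

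\section{Computational cost}\label{sec:cost}

\subsection{The cost of scanning}
Once the cosines $c_{ij}$ of the pairs in $\cE$ are stored, a scan and the subsequent update cost one product with $A$ and $O(|\cE|)$ further operations. A pair can then be drawn by binary search in $O(\ln m)$ operations. The family $\Eall$ requires $AA^\top$, as does the implementation of Strategy II in \cite{GXHX}, and it adds $O(m^2)$ operations per scan. For $\cE_1$ and $\cE_0$, the setup and each scan cost $O(\operatorname{nnz}(A))$ operations, and the additional memory is $O(m+n)$. By Proposition \ref{prop:order}, passing from $\Eall$ to $\cE_1$ loses at most a factor $4$ in the rate constant.

Take $\cE\in\{\cE_0,\cE_1\}$ and $\alpha=\frac12$, fix $\delta$, and write $\mu=\mugr(\cE)$. Theorem \ref{thm:main} gives relative mean-square error $\varepsilon$ after
\begin{equation}\label{eq:cost}
\Bigl\lceil\frac{\ln(1/\varepsilon)}{(1-\delta)\mu}\Bigr\rceil\ \text{steps}\quad\text{and}\quad O\bigl(\mu^{-1/3}\ln^2m\,\ln(1/\varepsilon)\bigr)\ \text{products with }A .
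\end{equation}
For the matrix in Proposition \ref{prop:gap}(a) and the family $\cE_1$, the total is $O(n^2\ln(1/\varepsilon))$ row actions, scans included. Strategies I and II need order $n^3\ln(1/\varepsilon)$ steps on that matrix. The constants in \eqref{eq:par} were chosen to keep the proof short and are very large, so these comparisons are asymptotic.

\subsection{A lower bound}
A \emph{pair-query method} keeps a finite list of points, initially containing only $x^0=0$. In one query it names distinct indices $i,j\in\{0,\dots,m\}$. It receives $c_{ij}$ and the values of $r_i$ and $r_j$ at all listed points. It may then append linear combinations of the listed points and of their images under $\cR_i$ and $\cR_j\cR_i$. Its output is a listed point. All its choices may depend on its own random bits and on the answers received so far, but not otherwise on the system.

This model allows relaxation, momentum, and adaptive selection. In Algorithm \ref{alg}, a step is one query and a scan is $|\cE|$ queries.

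\begin{theorem}\label{thm:lower}
Let $d\ge2$ be even and let $d^2\le m\le d^3$. For every pair-query method that makes at most $md/128$ queries, there is a nonsingular $m\times m$ system such that
\[
\mugr(\cE)\ge\frac1{12d^3}\qquad\text{for }\cE\in\{\cE_0,\cE_1,\Eall\},
\]
and the output $\hat x$ satisfies $\E\|\hat x-x_*^0\|^2\ge\frac13\|x^0-x_*^0\|^2>0$.
\end{theorem}

By \eqref{eq:cost}, Algorithm \ref{alg} with $\cE_0$ or $\cE_1$ reaches $\varepsilon=\frac14$ on these systems with $O(md\ln^2m)$ queries, which is optimal up to the factor $\ln^2m$. Moreover, for these two families no pair-query method satisfies Theorem \ref{thm:main} with $k^{1/3}$ replaced by $k^a$ for some $a<\frac13$. Indeed, for $m=d^3$ such a method would reach $\varepsilon=\frac14$ with $O(d^3+md^{3a}\ln^2m)=o(md)$ queries.

\section{Concluding remarks}\label{sec:end}

We have shown that the RDR and Kaczmarz iterations attain the greedy rate constant, up to a factor $1-\delta$, when the residual is inspected about $k^{1/3}$ times in $k$ steps. With adaptive momentum, the same update attains the constant of the best fixed distribution up to the same factor.

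We do not know whether AmRDR also attains the greedy constant with a cube-root number of scans, or whether the factor $\ln^2m$ is needed. Our results are theoretical, and finding practical values of $J$, $\tau$, and $\eta$ calls for a sharper analysis or a numerical study. An extension to convex feasibility problems would require a nonlinear version of Lemma \ref{lem:move}.

\section{Appendix. Proofs of the main results}

\subsection{Proofs for Sections \ref{sec:pre} and \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Since $T_i^2=T_j^2=I$, we have $4D_t^2=(T_i-T_j)^2=2I-T_iT_j-T_jT_i$. This is the first claim. The step \eqref{eq:step} reads $e^{k+1}=e^k-\alpha(I-T_jT_i)e^k$. Because $I-T_jT_i=T_j(T_j-T_i)$ and $T_j$ is orthogonal, $\|(I-T_jT_i)e^k\|^2=4g_t(x^k)$. The first claim gives $\langle e^k,(I-T_jT_i)e^k\rangle=2g_t(x^k)$. Expanding $\|e^{k+1}\|^2$ completes the proof.
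\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
For every distribution $p$ on $\cE$ and every $v\in V$,
\[
\langle v,B(p)v\rangle\le\max_{t\in\cE}\|D_tv\|^2\le\|v\|^2,
\]
which proves the first assertion. Strategies I and II are distributions on $\Eall$, so $\muI,\muII\le\mufix$. The inequality
\[
\|(\Pi_i-\Pi_j)v\|\le\|(\Pi_i-\Pi_1)v\|+\|(\Pi_1-\Pi_j)v\|
\]
gives $\mugr\le4\mugr(\cE_1)$.

Suppose that $v\in V$ and $D_tv=0$ for all $t\in\Eall$. Then the vectors $\Pi_iv$, $i\in[m]$, coincide. Two rows are linearly independent, so the common value is $0$. Thus $Av=0$, and so $v=0$. By compactness, $\mugr>0$. For $\cE_0$ the condition $D_tv=0$ for all $t$ means $Av=0$ directly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
(a) Let $\sin\varphi=1/n$. Take $a_1=\cos\varphi\,\mathbf e_1+\sin\varphi\,\mathbf e_2$, $a_2=\cos\varphi\,\mathbf e_1-\sin\varphi\,\mathbf e_2$, and $a_i=\mathbf e_i$ for $i\ge3$. Strategy I is uniform on the pairs, and Strategy II differs from it only by a smaller weight on $\{1,2\}$. Under both, the pair meets $\{1,2\}$ with probability at most $4/n$. For such pairs $\|D_t\mathbf e_2\|^2\le4/n^2$, and for the others $D_t\mathbf e_2=0$. Hence $\muI,\muII\le16n^{-3}$.

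For this matrix both strategies give equal probability to the two orders of a pair, so $\E e^k=(I-2\alpha B(p))^ke^0$. Take for $e^0$ an eigenvector for the least eigenvalue of $B(p)$. The lower bound on the error follows from $\E\|e^k\|^2\ge\|\E e^k\|^2$.

Let $P$ be the projection onto the first two coordinates. Then $D_{\{1,2\}}^2=\sin^2(2\varphi)P\succeq2n^{-2}P$. Give probability $\frac12$ to $\{1,2\}$ and spread the rest uniformly over the pairs in $\{3,\dots,n\}$. This distribution has $B(p)\succeq n^{-2}P+(n-2)^{-1}(I-P)\succeq n^{-2}I$.

(b) Take as rows the $n$ coordinate vectors and the $2^n$ vectors in $n^{-1/2}\{-1,1\}^n$. Since $\tr D_{\{i,j\}}^2=2-2c_{ij}^2\le2$, we have $\mufix\le2/n$. For every $v$, some row $a_i$ satisfies
\[
\langle a_i,v\rangle^2=\max\{\|v\|_\infty^2,\|v\|_1^2/n\}\ge\|v\|_\infty\|v\|_1/\sqrt n\ge\|v\|^2/\sqrt n .
\]
There is a coordinate row $a_j$ with $c_{ij}^2\le1/n$. Completing the square gives $\|D_{\{i,j\}}v\|^2\ge(1-c_{ij}^2)\langle a_i,v\rangle^2\ge3\|v\|^2/(4\sqrt n)$.
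\end{proof}

We turn to Theorem \ref{thm:main}. The next three lemmas concern a single epoch. We condition on everything that happened before it and number its steps $k=0,\dots,T-1$, where $T=J\tau$. Thus $e^0$ now denotes the error at the start of the epoch, and it is deterministic. For $k$ in block $\ell$, put
\[
B_k=B(p^\ell),\qquad \lambda_k=\E\langle e^k,B_ke^k\rangle ,
\]
so that $\lambda_k$ is the expected gain of step $k$. Every $p^\ell$ has full support and $\mugr(\cE)>0$, so $B_k$ is positive definite on $V$. For a set $W$ of steps, let $\Lambda(W)=\sum_{k\in W}\lambda_k$, and let $\Lambda$ be the sum over the whole epoch. Finally, put
\[
f_\ell=y^\ell-x_*^0,\qquad \bar g=\frac1J\sum_{\ell=1}^J\bar g_\ell .
\]
Then $\|D_tf_\ell\|^2=\chi_{t,\ell}\bar g_\ell$ for all $t$ and $\ell$, also when $\bar g_\ell=0$.

The mark in block $\ell$ is independent of $p^\ell$ and the iterates up to the end of that block. Consequently, if $u$ is the error at a fixed time not later than the start of block $\ell$, then
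\begin{equation}\label{eq:mark}
\E\|f_\ell-u\|=\frac1\tau\sum_{k\text{ in block }\ell}\E\|e^k-u\|,\qquad\text{and likewise}\qquad \E\bar g=\frac\Lambda T .
\end{equation}

Call block $\ell$ \emph{light} for $t$ if $\eta\chi_{t,\ell}\le\theta$, and \emph{heavy} for $t$ otherwise.

\begin{lemma}\label{lem:weights}
Assume \eqref{eq:common}. In every realization of an epoch, each $t\in\cE$ satisfies
\begin{equation}\label{eq:regret}
\sum_{\ell=1}^J\ln(1+\eta\chi_{t,\ell})\le(1+\theta)\eta J .
\end{equation}
Moreover, the sum of $\chi_{t,\ell}$ over the blocks that are light for $t$ is at most $(1+\theta)^2J$, and at most $w$ blocks are heavy for $t$.
\end{lemma}

\begin{proof}
We have $1\ge p_t^{J+1}=|\cE|^{-1}(1+\eta)^{-J}\prod_\ell(1+\eta\chi_{t,\ell})$ and $\ln|\cE|\le2\ln m\le\theta q/2=\theta\eta J$. This gives \eqref{eq:regret}. Now use $\ln(1+y)\ge y/(1+y)$. A light block contributes at least $\eta\chi_{t,\ell}/(1+\theta)$ to \eqref{eq:regret}, which proves the second claim. A heavy block contributes at least $\theta/(1+\theta)$, so there are at most $(1+\theta)^2q/(2\theta)\le w$ heavy blocks.
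\end{proof}

Over an interval $W$ of steps, the triangle inequality bounds the expected displacement by a multiple of $\sqrt{|W|\Lambda(W)}$. The following lemma removes the factor $|W|$. Its proof uses the fact that Strategy III lowers a probability only slowly, although it may raise one very quickly.

\begin{lemma}\label{lem:move}
Let $W$ be an interval of steps \eqref{eq:step} within an epoch that meets at most $1/\eta$ blocks. Let $u$ be the error at the first index of $W$. Then
\[
\frac1{|W|}\sum_{k\in W}\E\|e^k-u\|\le6\sqrt{\Lambda(W)} .
\]
\end{lemma}

\begin{proof}
Let $k_0$ be the first index of $W$, and put $\Lambda_{<k}=\sum_{i=k_0}^{k-1}\lambda_i$. Let $\mathcal F_k$ be generated by all the marks and by the ordered pairs used before step $k$. Since each pair is ordered by a fair coin, Lemma \ref{lem:step} gives $\E[e^{k+1}-e^k\mid\mathcal F_k]=-2\alpha B_ke^k$. Hence the vectors $\xi_k=e^{k+1}-e^k+2\alpha B_ke^k$ are martingale differences, and $\E\|\xi_k\|^2\le\E\|e^{k+1}-e^k\|^2=4\alpha^2\lambda_k$. Write
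\[
e^k-u=h_k+S_k,\qquad h_k=-2\alpha\sum_{i=k_0}^{k-1}B_ie^i\in V,\qquad S_k=\sum_{i=k_0}^{k-1}\xi_i .
\]
Then $\E\|S_k\|^2\le4\alpha^2\Lambda_{<k}$ and $\E\langle u,S_k\rangle=0$. Also $\E\|e^k\|^2=\E\|u\|^2-\omega\Lambda_{<k}$. Taking expectations in the identity $2\langle h_k,e^k\rangle=\|h_k\|^2+\|e^k\|^2-\|u+S_k\|^2$ and using $\omega+4\alpha^2=4\alpha$, we obtain
\begin{equation}\label{eq:h1}
\E\|h_k\|^2\le2\E\langle h_k,e^k\rangle+4\alpha\Lambda_{<k}.
\end{equation}

For $k\in W$, let $n_k$ be the number of updates of the distribution between steps $k_0$ and $k$, and put $\beta_k=(1+\eta)^{-n_k}$. These numbers are deterministic, and $\frac13\le\beta_k\le1$ because $n_k\le1/\eta$. Strategy III gives $B(p^{\ell+1})\succeq B(p^\ell)/(1+\eta)$. Therefore
\[
\beta_{k+1}B_{k+1}^{-1}\preceq\beta_kB_k^{-1}\quad\text{on }V\qquad(k,\,k+1\in W).
\]
Put $\Phi_k=\beta_k\langle h_k,B_k^{-1}h_k\rangle$, so that $\Phi_{k_0}=0$. From $h_{k+1}=h_k-2\alpha B_ke^k$ we get
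\[
\beta_k\langle h_{k+1},B_k^{-1}h_{k+1}\rangle=\Phi_k-4\alpha\beta_k\langle h_k,e^k\rangle+4\alpha^2\beta_k\langle e^k,B_ke^k\rangle .
\]
The left side is nonnegative, and it is at least $\Phi_{k+1}$ if $k+1\in W$. Summing over $W$ and taking expectations gives
\begin{equation}\label{eq:h2}
\sum_{k\in W}\beta_k\E\langle h_k,e^k\rangle\le\alpha\sum_{k\in W}\beta_k\lambda_k .
\end{equation}
By \eqref{eq:h1} and \eqref{eq:h2},
\[
\frac13\sum_{k\in W}\E\|h_k\|^2\le\sum_{k\in W}\beta_k(2\alpha\lambda_k+4\alpha\Lambda_{<k})\le4|W|\Lambda(W).
\]
By the Cauchy--Schwarz inequality, the average of $\E\|h_k\|+\E\|S_k\|$ over $W$ is at most $(\sqrt{12}+2)\sqrt{\Lambda(W)}\le6\sqrt{\Lambda(W)}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Assume \eqref{eq:common} and \eqref{eq:par}, and write $\mu=\mugr(\cE)$. Every epoch of Algorithm \ref{alg} satisfies
\[
\Lambda\ge\min\{\kappa,\ (1-10\theta)\mu T\}\,\|e^0\|^2 .
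\]
\end{lemma}

\begin{proof}
We may assume that $e^0\ne0$, so that $\Lambda>0$, and that $\Lambda\le\kappa\|e^0\|^2$. Put $\rho=\sqrt{\Lambda/T}$. We will construct a vector $v$ that is close to $e^0$ and for which every $\|D_tv\|$ is at most about $\rho$. By \eqref{eq:par}, $J=\nu^2w^2\sqrt\tau$ is divisible by $q$ and by $2w$, and $2w\le2J/q=1/\eta$.

\emph{Step 1: the scanned points stay near the start.}
Cut the epoch into consecutive intervals $W_1,\dots,W_q$ of $J/q$ blocks each. Let $u_i$ be the error at the start of $W_i$. The set $W_i\cup W_{i+1}$ consists of $1/\eta$ blocks, so Lemma \ref{lem:move} applies to it and to $W_{i+1}$. Averaging $\|u_{i+1}-u_i\|\le\|e^k-u_i\|+\|e^k-u_{i+1}\|$ over $k\in W_{i+1}$ gives
\[
\E\|u_{i+1}-u_i\|\le12\sqrt{\Lambda(W_i\cup W_{i+1})}+6\sqrt{\Lambda(W_{i+1})}.
\]
We sum these bounds and apply the Cauchy--Schwarz inequality. Since $u_1=e^0$, every $i$ satisfies $\E\|u_i-e^0\|\le(12\sqrt2+6)\sqrt{q\Lambda}\le23\sqrt{q\Lambda}$. Now \eqref{eq:mark} and Lemma \ref{lem:move} yield
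\begin{equation}\label{eq:near}
\frac1J\sum_{\ell=1}^J\E\|f_\ell-e^0\|\le23\sqrt{q\Lambda}+\frac6q\sum_{i=1}^q\sqrt{\Lambda(W_i)}\le24\sqrt{q\Lambda}\le\theta\|e^0\| .
\end{equation}
Here we used $q\ge6$ and $576\,q\kappa=\theta^2$.

\emph{Step 2: a rough bound for the largest gain.}
Let $H_\ell=\max_{t\in\cE}\|D_tf_\ell\|$. Cut the epoch into groups of $2w$ consecutive blocks. Consider a group $G$, and let $u_G$ be the error at its start. Fix $t\in\cE$. By Lemma \ref{lem:weights}, at least $w$ blocks of $G$ are light for $t$. Since $\|D_t\|\le1$, each such block $i$ satisfies
\[
\|D_tu_G\|\le\|D_tf_i\|+\|f_i-u_G\|\le\sqrt{\theta\bar g_i/\eta}+\|f_i-u_G\| .
\]
Average this over $w$ light blocks and extend the sum to all of $G$. The resulting bound does not depend on $t$. Hence, for $\ell\in G$,
\[
H_\ell\le\|f_\ell-u_G\|+\frac1w\sum_{i\in G}\Bigl(\sqrt{\theta\bar g_i/\eta}+\|f_i-u_G\|\Bigr).
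\]
Summing over all blocks and using the concavity of the square root, we find
\[
\frac1J\sum_{\ell=1}^JH_\ell\le2\sqrt{\theta\bar g/\eta}+\frac3J\sum_G\sum_{i\in G}\|f_i-u_G\| .
\]
We have $\theta/\eta=2J/w$, and $\E\sqrt{\bar g}\le\rho$ by \eqref{eq:mark}. Let $\Lambda(G)$ be the sum of $\lambda_k$ over the steps of $G$. By \eqref{eq:mark}, Lemma \ref{lem:move}, and concavity,
\[
\frac1J\sum_G\sum_{i\in G}\E\|f_i-u_G\|\le\frac{2w}J\sum_G6\sqrt{\Lambda(G)}\le6\sqrt{\frac{2w\Lambda}J}=6\rho\sqrt{2w\tau}.
\]
It follows that
\begin{equation}\label{eq:Hbar}
\frac1J\sum_{\ell=1}^J\E H_\ell\le\bar H:=\rho\Bigl(\sqrt{8J/w}+26\sqrt{w\tau}\Bigr).
\end{equation}
Since $J=\nu^2w^2\sqrt\tau$, $w\ge4\nu^2$, and $\theta\le\frac1{24}$,
\begin{equation}\label{eq:heavy}
\frac{w\nu\bar H}J\le\rho\Bigl(\sqrt{\frac8w}+\frac{26}{\nu\sqrt w}\Bigr)\le\rho\bigl(\sqrt2\,\theta+13\theta^2\bigr)\le2\theta\rho .
\end{equation}

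\emph{Step 3: averaging.}
Let $\mathcal L=\{\ell:H_\ell\le\nu\bar H\}$, a random set that does not depend on any particular pair. Define
\[
v=\frac1J\sum_{\ell\in\mathcal L}f_\ell\in V .
\]
By \eqref{eq:Hbar} and Markov's inequality, $\E[J-|\mathcal L|]\le\theta J$. Together with \eqref{eq:near}, this gives
\[
\E\|v-e^0\|\le\frac1J\sum_{\ell=1}^J\E\|f_\ell-e^0\|+\frac{\E[J-|\mathcal L|]}J\|e^0\|\le2\theta\|e^0\| .
\]
Fix $t\in\cE$, and split $\mathcal L$ into the blocks that are light for $t$ and those that are heavy for $t$. By Lemma \ref{lem:weights}, the Cauchy--Schwarz inequality, and \eqref{eq:heavy},
\[
\|D_tv\|\le\frac1J\sum_{\ell\text{ light for }t}\sqrt{\chi_{t,\ell}\bar g_\ell}+\frac{w\nu\bar H}J\le(1+\theta)\sqrt{\bar g}+2\theta\rho .
\]
This holds in every realization and for all $t$ simultaneously. The definition of $\mu$ therefore gives $\sqrt\mu\,\|v\|\le(1+\theta)\sqrt{\bar g}+2\theta\rho$. Taking expectations,
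\[
\sqrt\mu\,(1-2\theta)\|e^0\|\le\sqrt\mu\,\E\|v\|\le(1+3\theta)\rho .
\]
Hence $\Lambda=T\rho^2\ge(1-5\theta)^2\mu T\|e^0\|^2\ge(1-10\theta)\mu T\|e^0\|^2$.
\end{proof}

We now return to the global numbering of the steps. The next lemma passes from single epochs to the whole iteration, and it serves for both convergence theorems.

\begin{lemma}\label{lem:stages}
Assume \eqref{eq:common}. Let $\mu,\omega\in(0,1]$, $\kappa\in(0,\theta]$, and $L\ge16\ln(1/\varepsilon)/(\omega\kappa)$, and let $J_s\tau_s=J_08^s$ for all $s$. Suppose that
\begin{enumerate}
\item[(i)] $\|e^k\|$ is nonincreasing;
\item[(ii)] each step of stage $0$ multiplies the squared error by at most $1-\omega\mu$;
\item[(iii)] each epoch of length $T\le\kappa/\mu$ multiplies the squared error, in conditional expectation, by at most $1-\omega(1-10\theta)\mu T$.
\end{enumerate}
Then $\E\|e^k\|^2\le\max\{\varepsilon,(1-\omega(1-\delta)\mu)^k\}\|e^0\|^2$ for all $k\ge0$.
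\end{lemma}

\begin{proof}
Put $\gamma=\omega(1-10\theta)\mu$, so that $\gamma\ge\omega\mu/2$. Stage $s\ge0$ has $LJ_08^s$ steps. Let $\bar s\ge0$ be the least integer with $\mu J_08^{\bar s+1}>\kappa$. Then (iii) applies to all epochs of stages $1,\dots,\bar s$. Since $1-\gamma T\le(1-\gamma)^T$, we have
\begin{equation}\label{eq:ends}
\E\|e^{k'}\|^2\le(1-\gamma)^{k'}\|e^0\|^2
\end{equation}
whenever $k'\le LJ_0$ or $k'$ is the end of one of these epochs.

Suppose that $k$ lies in a stage $s$ with $1\le s\le\bar s$. Then $k\ge LJ_08^{s-1}$, and \eqref{eq:ends} holds for some $k'\le k$ with
\[
k'\ge k-J_08^s\ge(1-8/L)k\ge(1-\theta)k .
\]
By (i) and Bernoulli's inequality,
\[
\E\|e^k\|^2\le(1-\gamma)^{(1-\theta)k}\|e^0\|^2\le(1-(1-\theta)\gamma)^k\|e^0\|^2 .
\]
As $(1-\theta)(1-10\theta)\ge1-\delta$, the claim holds up to the end of stage $\bar s$.

At the end of stage $\bar s$ we have $k'\ge LJ_08^{\bar s}>L\kappa/(8\mu)$, and so $\gamma k'\ge\omega L\kappa/16\ge\ln(1/\varepsilon)$. The right side of \eqref{eq:ends} is then at most $\varepsilon\|e^0\|^2$. By (i), this bound persists for all later $k$.
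\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Lemma \ref{lem:stages} with $\mu=\mugr(\cE)$. Conditions (i) and (ii) follow from Lemma \ref{lem:step} and \eqref{eq:greedy}. An epoch lowers the expected squared error by $\omega\Lambda$, so (iii) follows from Lemma \ref{lem:epoch}. This proves the error bound.

Stage $s$ has $K8^s$ steps and $K2^s$ scans. If $k\le K$, the number of scans is $k\le K^{2/3}k^{1/3}$. If the $k$-th step belongs to stage $s\ge1$, then $k\ge K8^{s-1}$, and the number of scans is at most $K2^{s+1}\le4K^{2/3}k^{1/3}$. Finally,
\[
K=LJ_0=O\bigl(\nu^3w^3\omega^{-1}\ln(1/\varepsilon)\bigr)=O\bigl(\delta^{-9}\omega^{-1}\ln^3m\,\ln(1/\varepsilon)\bigr).\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:mom}}\label{app:mom}

We first replace the optimal distribution by a short list of pairs. The argument is the lower-barrier method of Batson, Spielman, and Srivastava \cite{BSS}; see \cite{CHS} for summands of higher rank. We include it to have explicit constants. The list appears only in the analysis.

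\begin{lemma}\label{lem:list}
Let $p$ be a distribution on $\cE$ with $B=B(p)$ positive definite on $V$. Let $r\ge\dim V$ be an integer and $Q=\nu^2r$. Then there are $t_1,\dots,t_Q\in\cE$, not necessarily distinct, such that $\sum_{i=1}^QD_{t_i}^2\succeq(1-2\theta)QB$ on $V$.
\end{lemma}

\begin{proof}
All operators act on $V$. Let $G_t=B^{-1/2}D_t^2B^{-1/2}$, so that $\sum_tp_tG_t=I$. Suppose that $Y\succ0$ and $\tr Y^{-1}\le\theta$, and put $Z=Y-(1-\theta)I$. Since $Y\succeq I/\theta$, we have $Z\succeq(1-\theta)Y$. Consequently,
\[
1+\tr Z^{-1}\le\frac1{1-\theta},\qquad
\tr Z^{-1}-\tr Y^{-1}=(1-\theta)\tr(Y^{-1}Z^{-1})\le(1-\theta)\tr Z^{-2}.
\]
The Woodbury formula and the bound $I+G_t^{1/2}Z^{-1}G_t^{1/2}\preceq(1+\tr(G_tZ^{-1}))I$ give
\[
\tr(Z+G_t)^{-1}\le\tr Z^{-1}-\frac{\tr(G_tZ^{-2})}{1+\tr(G_tZ^{-1})}.
\]
Under $p$, the numerator has mean $\tr Z^{-2}$ and the denominator has mean $1+\tr Z^{-1}$. For some $t$, the fraction is therefore at least $(1-\theta)\tr Z^{-2}$. For this $t$, the operator $Y'=Z+G_t$ again satisfies $Y'\succ0$ and $\tr (Y')^{-1}\le\theta$.

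Start from $Y=\nu rI=\theta QI$ and repeat this step $Q$ times. We obtain $\theta QI-(1-\theta)QI+\sum_iG_{t_i}\succ0$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:momentum}]
Put $\mu=\mufix(\cE)$, which is positive because $\mugr(\cE)>0$. Consider one epoch, with the notation of Appendix \ref{app:main}. The identity $\E\bar g=\Lambda/T$ and Lemma \ref{lem:weights} do not depend on the form of the step. We claim that, in every realization,
\begin{equation}\label{eq:path}
\bar g\ge(1-4\theta)\mu\|e^T\|^2 .
\end{equation}

By \eqref{eq:amgain}, $\|f_\ell\|\ge\|e^T\|$ for all $\ell$. We may assume that $e^T\ne0$, and then every $\bar g_\ell$ is positive. Apply Lemma \ref{lem:list} to an optimal distribution, and put $X=(1-2\theta)\mu\|e^T\|^2$. For each block,
\[
\prod_{i=1}^Q(1+\eta\chi_{t_i,\ell})\ge1+\frac\eta{\bar g_\ell}\sum_{i=1}^Q\|D_{t_i}f_\ell\|^2\ge1+\frac{\eta QX}{\bar g_\ell}.
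\]
Sum \eqref{eq:regret} over $t_1,\dots,t_Q$. Since $y\mapsto\ln(1+\eta QX/y)$ is convex on $(0,\infty)$, we get
\[
\ln\Bigl(1+\frac{\eta QX}{\bar g}\Bigr)\le\frac1J\sum_{\ell=1}^J\ln\Bigl(1+\frac{\eta QX}{\bar g_\ell}\Bigr)\le(1+\theta)\eta Q .
\]
By \eqref{eq:par2}, $\eta Q=\theta/2$, so the right side is at most $\theta$. For $0\le y\le\theta$ we have $\exp(y)-1\le y/(1-\theta)$. Hence $X/\bar g\le(1+\theta)/(1-\theta)$, and \eqref{eq:path} follows.

By \eqref{eq:amgain} and \eqref{eq:path},
\[
\|e^0\|^2-\E\|e^T\|^2\ge\Lambda=T\,\E\bar g\ge(1-4\theta)\mu T\,\E\|e^T\|^2 .
\]
If $\mu T\le\theta$, this implies
\[
\E\|e^T\|^2\le\frac{\|e^0\|^2}{1+(1-4\theta)\mu T}\le\bigl(1-(1-5\theta)\mu T\bigr)\|e^0\|^2 .
\]
Thus condition (iii) of Lemma \ref{lem:stages} holds with $\omega=1$ and $\kappa=\theta$. Conditions (i) and (ii) follow from \eqref{eq:amgain} and $\mu\le\mugr(\cE)$. The lemma gives the error bound.

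Every stage has $K=LJ_0=O(\nu^5r\ln m\,\ln(1/\varepsilon))$ scans, and the $k$-th step belongs to a stage $s\le1+\log_8k$. This gives the number of scans. We used only \eqref{eq:amgain} and $e^k\in V$, and both also hold for the step \eqref{eq:step} with $\alpha=\frac12$.
\end{proof}

\subsection{Proof for Section \ref{sec:cost}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider the unit rows
\[
\hat a_1=\mathbf e_1,\qquad \hat a_i=\frac{\mathbf e_i-\mathbf e_{i-1}}{\sqrt2}\quad(2\le i\le d),\qquad \hat a_i=\mathbf e_i\quad(d<i\le m),
\]
with right-hand side $1$ for the first row and $0$ for the others. The unique solution is $\mathbf e_1+\dots+\mathbf e_d$, which has squared norm $d$. We present row $\hat a_i$ to the method under the label $\pi(i)$, where $\pi$ is a uniformly random permutation of $[m]$.

If $|\langle\hat a_i,v\rangle|\le1$ for all $i$, then $|v_i|\le\sqrt2\,d$ for $i\le d$ and $|v_i|\le1$ for $i>d$. Hence $\|v\|^2\le2d^3+m\le3d^3$, and so $\mugr(\cE_0)\ge1/(3d^3)$. Every row is orthogonal to some other row, which gives $\mugr\ge\mugr(\cE_0)$. By Proposition \ref{prop:order}, $\mugr(\cE_1)\ge1/(12d^3)$. These bounds hold for every $\pi$.

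It suffices to fix the random bits of the method and to bound the error on average over $\pi$. We define a modified run that carries a \emph{level} $\ell$, initially $0$. A query that names $\pi(\ell+1)$ first raises the level by one. The rows $\hat a_i$ whose index exceeds the resulting level are called \emph{hidden}. In the answer, all residuals and cosines involving a hidden row are replaced by $0$. When new points are formed, the reflection in a hidden row is replaced by the identity. At level $\ell$, all listed points are therefore supported on the first $\ell$ coordinates.

Call a query made at level $\ell$ \emph{exceptional} if it names $\{\pi(i),\pi(i+1)\}$ for some $i$ with $\ell<i<d$. Consider a query that is not exceptional, and let $\ell'$ be the level after it. Any hidden row that it names has right-hand side $0$, vanishes on the first $\ell'$ coordinates, and is orthogonal to the other named row. The replacements then change nothing. Thus the modified run agrees with the true run as long as no query is exceptional.

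For $i\ge1$, let \emph{run $i$} be the modified run in which the level is never raised beyond $i-1$. Its queries depend only on $\pi(1),\dots,\pi(i-1)$. The modified run makes the same queries as run $i$, up to and including the query that raises its level to $i$. We use this fact twice, together with $d\le m/2$.

First, an exceptional query $\{\pi(i),\pi(i+1)\}$ is a query of run $i$. Given $\pi(1),\dots,\pi(i-1)$, a specified query of run $i$ equals this pair with probability at most $2/((m-i+1)(m-i))\le8/m^2$. A union bound over $i$ and over the queries shows that an exceptional query occurs with probability at most
\[
d\cdot\frac{md}{128}\cdot\frac8{m^2}=\frac{d^2}{16m}\le\frac1{16}.
\]

Second, call $i\le d/2$ \emph{fast} if level $i-1$ is reached and level $i$ is reached within the next $m/32$ queries. The corresponding queries of run $i$ name at most $m/16$ labels. Conditionally on $\pi(1),\dots,\pi(i-1)$, the label $\pi(i)$ is uniform on at least $m/2$ values. So $i$ is fast with probability at most $\frac18$, and the expected number of fast indices is at most $d/16$. Reaching level $d/2$ within $md/128$ queries requires at least $d/4$ fast indices. By Markov's inequality, this has probability at most $\frac14$.

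With probability at least $\frac{11}{16}$, the true output is therefore supported on the first $d/2$ coordinates, and its squared error is at least $d/2$. The mean squared error is at least $11d/32\ge d/3$. After averaging over the random bits as well, we conclude that some permutation $\pi$ has the required property.
\end{proof}

\end{document}
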